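# Universality of Hessian Game Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hessian game dynamics are well behaved in potential games and in contractive games, whichever metric defines them. We show that outside these classes and their time reversals, the metric can produce arbitrary dynamics. Fix a matching game with $n\ge4$ strategies and a unique interior equilibrium. Unless it is a potential game, a contractive game, or the negative of a contractive game, every orientation-preserving embedding of the $(n-2)$-ball in $\mathbb R^{n-2}$ is, to any $C^r$ accuracy, a first-return map of some Hessian dynamics in that game. In two-player games with an isolated completely mixed equilibrium of index $+1$, the analogous statement holds for volume-preserving maps, and the only exceptions are weighted potential and weighted zero-sum games. Both results carry over to the ordinary replicator dynamics once mixtures of existing strategies are added to the game.

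## 1. Introduction

An evolutionary model has two ingredients: a game, and a rule that turns payoffs into changes of behavior. Mertikopoulos and Sandholm (2018), henceforth MS, describe the second ingredient by a cost of motion, or equivalently by a Riemannian metric on the set of population states. Their strongest results concern *Hessian dynamics*, whose metric is the Hessian of a convex function $h$. This class contains the replicator and projection dynamics, and at interior states it coincides with follow-the-regularized-leader learning with regularizer $h$. MS show that these dynamics ascend the potential in potential games and converge in strictly contractive games, whatever $h$ may be. A modeler seldom knows $h$, so it matters in which other games the payoffs alone restrict the type of long-run motion.

We show that near an isolated interior equilibrium there are essentially no others. Informally, a game is *universal* if, with its payoffs held fixed, the choice of $h$ can reproduce any first-return map of the largest dimension that the state space allows. We prove three results.

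1. A matching game with at least four strategies and a unique interior equilibrium is universal if and only if it is not a potential game, a contractive game, or the negative of a contractive game (Section 4). Thus, if one Hessian dynamics has a stable interior cycle in a matching game, others have strange attractors, or any finite number of stable cycles, in that same game. The sufficient condition also applies to nonlinear games.

2. In two-player games, where each player has their own $h$, the dynamics preserve volume. At an isolated completely mixed equilibrium of index $+1$, this is the only restriction, unless the game is a weighted potential or weighted zero-sum game (Section 5).

3. Unusual learning rules are not needed. The same return maps arise under the replicator dynamics after adding finitely many *redundant* strategies, that is, mixtures of the original ones (Section 6).

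The proofs begin with a quadratic $h$ that has a closed orbit. Small modifications of $h$ along the orbit act on nearby trajectories as a sequence of kicks. The difficulty is that $h$ must remain convex, so kicks of only one sign are allowed. In Section 3 we show that a Matching Pennies pattern in the payoffs lets permitted kicks undo one another, after which their commutators generate the required maps. Sections 4 and 5 find the necessary patterns in every game outside the exceptional classes.

The construction is local. The metric depends on the game, and the resulting basins may be small. We do not treat two-player equilibria of index $-1$, or games with more than two players.

*Related work.* The dependence of *linear* stability on the metric is well studied; see Hopkins (1999), Hofbauer and Hopkins (2005), and recently Mahesh et al. (2026). The last of these records the classical fact that a metric can switch an equilibrium between stability and instability only if the payoff Jacobian is nonsymmetric and indefinite. We show that these two conditions suffice for arbitrary nonlinear behavior.

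Smale (1976) embedded arbitrary dynamics in competitive systems, and Andrade, Frongillo and Piliouras (2021) approximated arbitrary flows by replicator dynamics. In both cases the interactions are designed for the target, and in the second the number of strategies depends on the accuracy. In Sections 4 and 5 the game is given in advance, the dimension is optimal, and the exceptions are identified exactly. Replicator dynamics on mixed strategies go back to Hines (1980), Zeeman (1981) and Akin (1982), and we use their reduction to exponential families.

Our notion of universality follows Turaev (2015), and perturbing along a closed orbit is in the spirit of Franks (1971). Using periodic flows to reverse one-sided controls is the Lie saturation method of Jurdjevic and Kupka (1981). For the generation of diffeomorphisms by brackets, see Agrachev and Sarychev (2022) and, for gradient fields without a convexity constraint, Kazandjian, Mohsen and Pozzoli (2026).

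## 2. Population games and Hessian dynamics

**Notation.** Smooth means $C^\infty$. Maps converge *smoothly* if all their derivatives converge uniformly on compact sets. We write $e^W$ for the time-one map of a vector field $W$, and $\mathbb D$ for the closed unit ball of $\mathbb R^m$. A linear map $A$ is *indefinite* if $\langle z,Az\rangle$ takes both signs. Closed orbits are nonconstant.

### 2.1. Population games

There are one or two populations, indexed by $k$, each with $n$ strategies. Population $k$ has state simplex $X_k$, with tangent space $Z_k=\{z\in\mathbb R^n:\sum_i z_i=0\}$. Let $X=\prod_kX_k$ and $Z=\bigoplus_kZ_k$, and let $\Phi$ be the orthogonal projection onto $Z$. Throughout, $m=\dim Z-1$.

A game is a smooth payoff map $v$ on $X$. An interior state $x^*\in X^\circ$ is a Nash equilibrium if and only if $\Phi v(x^*)=0$. Its *interaction operator* is
$$A=\Phi\,Dv(x^*)|_Z .$$

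**Example 2.1** (Matching games). There is one population and $v(x)=Ux$, so $A=\Phi U|_Z$. We call the game a *potential game* if $A=A^\top$, *contractive* if $\langle z,Az\rangle\le0$ on $Z$, and *expansive* if $\langle z,Az\rangle\ge0$ on $Z$. The first definition allows a common function to be added to all payoffs, which does not affect the dynamics.

**Example 2.2** (Two-player games). There are two populations, with $v_1(x)=U_1x_2$ and $v_2(x)=U_2x_1$. Then
$$A=\begin{pmatrix}0&A_1\\A_2&0\end{pmatrix}.$$
If $A_2=\lambda A_1^\top$, the game is a *weighted potential game* when $\lambda>0$ and a *weighted zero-sum game* when $\lambda<0$.

In both examples $\Phi v(x)=A(x-x^*)$. Hence $x^*$ is the only interior equilibrium if and only if $A$ is invertible.

### 2.2. Hessian dynamics

Each population has a *metric potential* $h_k$ in the sense of MS. This is a continuous function on $\mathbb R^n_+$, $C^3$ on each open face, whose Hessian is positive definite on the open orthant and has an inverse that extends in a $C^1$ way to the boundary. For *continuous* dynamics, $h_k$ is steep and the range of the extension at $x$ is $\mathbb R^{\operatorname{supp}(x)}$. For *discontinuous* dynamics, $h_k$ is nonsteep and the extension has full rank. We take $h_k$ to be smooth on the open orthant.

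Put $h(x)=\sum_kh_k(x_k)$. Unless stated otherwise, gradients and Hessians are taken along $Z$. At interior states, the velocity of the Hessian dynamics maximizes $\langle v(x),z\rangle-\frac12\langle z,\operatorname{Hess}h(x)z\rangle$ over $z\in Z$. Equivalently,
$$\frac d{dt}\nabla h(x)=\Phi v(x).\tag{HD}$$
The entropy $\sum_ix_i\log x_i$ gives the replicator dynamics.

The Bregman divergence is $D_h(p,x)=h(p)-h(x)-\langle\nabla h(x),p-x\rangle$. Its gradient in $x$ is $\operatorname{Hess}h(x)(x-p)$, which vanishes only at $x=p$. Along (HD),
$$\frac d{dt}D_{h_k}(x_k^*,x_k)=\langle x_k-x_k^*,v_k(x)\rangle.\tag{2.1}$$

### 2.3. Return maps and universality

A map $G:\mathbb D\to\mathbb R^m$ is a *return map* of a flow on an $(m+1)$-manifold if the following holds. There are a closed ball $\mathbb D'$, containing $\mathbb D\cup G(\mathbb D)$ in its interior, and a smooth embedding $\iota$ of $\mathbb D'$ transverse to the flow, such that the orbit of $\iota(\xi)$ first returns to $\iota(\mathbb D')$ at $\iota(G(\xi))$ for each $\xi\in\mathbb D$. The return map lies *in* an open set if that set contains $\iota(\mathbb D')$ and these orbit segments.

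By transversality, return maps persist and vary continuously in $C^r$ under $C^r$-small changes of the vector field, for $r\ge1$. Every return map of (HD) is an orientation-preserving embedding.

**Definition.** A game is *universal* at $x^*$ if the following holds. Take any smooth orientation-preserving embedding $F:\mathbb D\to\mathbb R^m$, any $r\ge1$ and $\varepsilon>0$, any metric potentials $h_k^0$, and any neighborhoods $O_k$ of $x_k^*$. Then there are metric potentials $h_k$, of the same type as $h_k^0$ and equal to $h_k^0$ on $X_k\setminus O_k$, for which (HD) has a return map $G$ in $\prod_kO_k$ with
$$\|G-F\|_{C^r}<\varepsilon .$$
The game is *conservatively universal* at $x^*$ if this holds for every smooth embedding $F$ with $\det DF\equiv1$.

## 3. Constructing return maps

### 3.1. Local models

A *model* for $A$ is a system
$$\dot y=A\nabla H(y),\qquad y\in Z,\qquad H(y)=\sum\nolimits_kH_k(y_k),\tag{3.1}$$
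where each $H_k$ is smooth, has positive definite Hessian, and equals a quadratic form outside a compact set. Call a map $\mathbb D\to\mathbb R^m$ *attainable* if it is a smooth limit of return maps of models. The following reduction is proved in Appendix A.

**Lemma 3.1.** *If every orientation-preserving embedding of $\mathbb D$ is attainable, the game is universal at $x^*$. If every embedding with Jacobian determinant $1$ is attainable, the game is conservatively universal at $x^*$.*

An invertible change of variables $y\mapsto Ry$ with $R=\bigoplus_kR_k$ turns models for $A$ into models for $RAR^\top$. Such *congruences* therefore do not change the set of attainable maps.

### 3.2. Kicks along a closed orbit

Let $P=\bigoplus_kP_k$ be symmetric positive definite and put $L=AP$. Suppose that $\gamma(t)=e^{tL}y_0$ is a closed orbit with least period $T$. Identify $E=(Ly_0)^\perp$ isometrically with $\mathbb R^m$, let $\Pi$ be the orthogonal projection onto $E$, and put $M=\Pi e^{TL}|_E$. Since $e^{TL}$ fixes $Ly_0$,
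$$\Pi e^{TL}=M\Pi,\qquad\det M=\det e^{TL}>0 .$$

A time $t\in(0,T)$ is *simple* for population $k$ if $\dot\gamma_k(t)\ne0$ and $\gamma_k(s)\ne\gamma_k(t)$ for all $s\in[0,T]\setminus\{t\}$. Let $\mathcal F$ be the set of smooth nondecreasing functions $\mathbb R\to\mathbb R$ with compactly supported derivative.

**Proposition 3.2.** *Let $0<t_1<\dots<t_J<T$. For each $j$, suppose that $t_j$ is simple for population $k_j$, that $c_j\in Z_{k_j}$ is orthogonal to $\dot\gamma(t_j)$, and that $f_j\in\mathcal F$. Define vector fields on $E$ by*
$$W_j(\xi)=f_j\big(\langle e^{t_jL^\top}c_j,\xi\rangle\big)\;\Pi e^{-t_jL}Ac_j .\tag{3.2}$$
*Then the restriction of $M\circ e^{W_J}\circ\dots\circ e^{W_1}$ to $\mathbb D$ is attainable.*

*Proof.* Near $b_j=\gamma_{k_j}(t_j)$, the image of $\gamma_{k_j}$ is an embedded arc, visited only at times near $t_j$. Straightening this arc gives a smooth function $u_j$ on $Z_{k_j}$ that vanishes on it near $b_j$ and has $\nabla u_j(b_j)=c_j$. Choose a smooth $\theta_j\ge0$ on $Z_{k_j}$, supported in a small neighborhood of $b_j$, with
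$$\int_0^T\theta_j(\gamma_{k_j}(t))\,dt=1.$$
We regard $u_j$ and $\theta_j$ as functions on $Z$. For small supports, the functions $\theta_j\circ\gamma$ are supported in disjoint subintervals of $(0,T)$, and every $\theta_j$ vanishes near $y_0$.

Let $\phi_j(s)=\int_0^sf_j$, and for $\delta>0$ set
$$H^\delta(y)=\tfrac12\langle y,Py\rangle+\sum\nolimits_j\delta^2\,\theta_j(y)\,\phi_j\big(u_j(y)/\delta\big).$$
Since $f_j$ is bounded and $|\phi_j(s)|\le\|f_j\|_\infty|s|$, we have, uniformly in $y$,
$$\operatorname{Hess}H^\delta=P+\sum\nolimits_j\theta_j\,f_j'(u_j/\delta)\,\nabla u_j\nabla u_j^\top+O(\delta).$$
The sum is positive semidefinite because $f_j'\ge0$. Hence $H^\delta$ defines a model for small $\delta$.

In this model, substitute $y=\gamma(t)+\delta e^{tL}\xi$. For $t\in[0,T]$,
$$\dot\xi=e^{-tL}A\sum\nolimits_j\Big[\theta_j\,f_j(u_j/\delta)\,\nabla u_j+\delta\,\phi_j(u_j/\delta)\,\nabla\theta_j\Big](y).$$
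For bounded $\xi$ and small $\delta$, the $j$th term vanishes unless $t$ is near $t_j$. At such times $u_j(\gamma(t))=0$, so
$$u_j(y)/\delta=\int_0^1\big\langle\nabla u_j(\gamma(t)+s\delta e^{tL}\xi),\,e^{tL}\xi\big\rangle\,ds$$
is smooth in $(t,\xi,\delta)$ through $\delta=0$. Write $c_j(t)=\nabla u_j(\gamma(t))$. As $\delta\to0$, the equation converges smoothly to
$$\dot\xi=\sum\nolimits_j\theta_j(\gamma(t))\,f_j\big(\langle e^{tL^\top}c_j(t),\xi\rangle\big)\,e^{-tL}Ac_j(t).\tag{3.3}$$
Near $t_j$ we have $c_j(t)\perp\dot\gamma(t)$, that is, $e^{tL^\top}c_j(t)\in E$. Thus (3.3) induces an equation for $\Pi\xi$. Let $\Theta:E\to E$ be its solution map over $[0,T]$.

Take the section $\iota(\xi)=y_0+\delta\xi$, with $\xi$ in a large ball of $E$. At time $T$, an orbit starting in $\iota(\mathbb D)$ is at $y_0+\delta e^{TL}\xi(T)$. In the coordinate $\zeta=(y-y_0)/\delta$, the vector field near $y_0$ is a positive multiple of $Ly_0+\delta L\zeta$. Projection onto $E$ along its orbits therefore converges smoothly to $\Pi$. Consequently the orbit crosses the section at a time near $T$, and the crossing map converges smoothly to $M\circ\Theta$.

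This crossing is the first return. Indeed, the orbit stays within $O(\delta)$ of $\gamma(t)$, so it can meet the section only at times near $0$ or $T$, and near these times $\langle y,Ly_0\rangle$ is strictly increasing. Hence $M\circ\Theta|_{\mathbb D}$ is attainable.

Finally, shrink the support of each $\theta_j$ to $b_j$. On the $j$th interval, the projected equation reads $\dot\xi=\theta_j(\gamma(t))\,(W_j(\xi)+o(1))$, where the error tends to zero smoothly in $\xi$, uniformly in $t$. The weight is nonnegative with integral $1$. By Gronwall's inequality, $\Theta\to e^{W_J}\circ\dots\circ e^{W_1}$ smoothly. ∎

### 3.3. Reversing the kicks

Convexity forced the functions $f_j$ to be nondecreasing. We remove this restriction with the following structure.

Let $B$ be a linear map of a Euclidean space $E$. A vector $p$ is *null* if $\langle p,Bp\rangle=0$. Two null vectors $p,q$ form a *cycling pair* if
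$$\langle p,Bq\rangle\,\langle q,Bp\rangle<0,$$
which is the sign pattern of Matching Pennies. The pair is *unbalanced* if also $\langle p,Bq\rangle+\langle q,Bp\rangle\ne0$. A plane contains an unbalanced cycling pair whenever the form $\langle\cdot,B\,\cdot\rangle$ is indefinite on it and has positive determinant there: take its two null directions.

**Lemma 3.3.** *Let $(p,q)$ be a cycling pair and put $N=B(pp^\top+qq^\top)$.*

(i) *We have $E=\operatorname{span}(Bp,Bq)\oplus\{p,q\}^\perp$. The map $N$ vanishes on the second summand, and the nonzero orbits of $\dot\xi=N\xi$ in the first are ellipses with a common period.*

(ii) *If the pair is unbalanced, then $E$ is spanned by $p$ and the vectors $q'$ for which $(p,q')$ is an unbalanced cycling pair.*

*Proof.* The inner products of $p,q$ with $Bp,Bq$ form an invertible matrix, which gives the direct sum. Moreover, $N(Bp)=\langle q,Bp\rangle Bq$ and $N(Bq)=\langle p,Bq\rangle Bp$. So $N^2$ is a negative multiple of the identity on the first summand, and (i) follows.

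For (ii), let $u$ be near $q$. The vector
$$q'=u-\frac{\langle u,Bu\rangle}{\langle u,Bp\rangle+\langle p,Bu\rangle}\,p$$
is null and near $q$, so $(p,q')$ is an unbalanced cycling pair. The span in question thus contains a neighborhood of $q$. ∎

Now let $\Sigma$ be a semigroup of diffeomorphisms of $E$ that contains the identity and is closed, among diffeomorphisms, under smooth convergence. Let $\mathcal C$ be the set of smooth, globally Lipschitz vector fields $W$ with $e^{tW}\in\Sigma$ for all $t\ge0$. We use three standard facts.

- A Lipschitz field that is a smooth limit of members of $\mathcal C$ lies in $\mathcal C$.
- The set $\mathcal C$ is a convex cone, by the product formula $(e^{V/j}\circ e^{W/j})^j\to e^{V+W}$.
- If $V,W$ lie in the vector space $\mathcal E=\mathcal C\cap(-\mathcal C)$ and $[V,W]$ is Lipschitz, then $[V,W]\in\mathcal E$, by the corresponding commutator formula.

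Both formulas hold with smooth convergence, as one sees by applying them to the flows induced on jets.

Call a linear map $B$ *available* if the field $f(\langle\kappa,\cdot\rangle)B\kappa$ lies in $\mathcal C$ for all $\kappa\in E$ and $f\in\mathcal F$. By taking limits, this then holds for all smooth nondecreasing Lipschitz $f$. Call $B$ *reversible* if it holds for all smooth Lipschitz $f$. The reversible maps form a vector space.

**Proposition 3.4.**

(i) *Suppose that some available map is invertible and has an unbalanced cycling pair. Then every orientation-preserving embedding of $\mathbb D$ in $E$ is the restriction of a member of $\Sigma$.*

(ii) *Suppose that two skew-symmetric maps with distinct one-dimensional kernels are available. Then the same holds for every embedding with Jacobian determinant $1$.*

*Proof.* We first show that an available map $B$ is reversible whenever the members of its cycling pairs span $E$.

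Taking $f(s)=s$ shows that the linear field $BQ$ lies in $\mathcal C$ for every symmetric positive semidefinite $Q$. For a cycling pair, the flow of $N=B(pp^\top+qq^\top)$ is periodic by Lemma 3.3, so $-N\in\mathcal C$. Hence $-Bpp^\top=-N+Bqq^\top\in\mathcal C$, and likewise for $q$. Summing over a spanning set gives $-BQ_0\in\mathcal C$ for some positive definite $Q_0$. For any $\kappa$ and large $\lambda$, we then have
$$-B\kappa\kappa^\top=-\lambda BQ_0+B(\lambda Q_0-\kappa\kappa^\top)\in\mathcal C .$$
A Lipschitz function becomes nondecreasing when a large multiple of $s$ is added to it. Therefore $B$ is reversible.

(i) Let $B$ be the given map. It is reversible by Lemma 3.3(ii). Write $e_a(\xi)=e^{i\langle a,\xi\rangle}$, and say that a complex field lies in $\mathcal E$ if its real and imaginary parts do. Then $e_aBa\in\mathcal E$ for every $a$. With $b=\kappa-a$,
$$[e_aBa,\,e_bBb]=ie_\kappa\Big(\langle b,Ba\rangle\,B\kappa-\langle b,(B+B^\top)a\rangle\,Ba\Big).$$
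Thus $e_\kappa Ba\in\mathcal E$ whenever $\langle\kappa-a,(B+B^\top)a\rangle\ne0$. Since $B+B^\top\ne0$, this holds for a dense set of $a$. As $B$ is invertible, $e_\kappa w\in\mathcal E$ for all $\kappa,w\in E$.

Trigonometric polynomials are dense for smooth convergence, so $\mathcal E$ contains every smooth compactly supported field. By Lemma A.1, the given embedding extends to the time-one map of a time-dependent field of this kind. Freezing that field on short time intervals shows that its time-one map lies in $\Sigma$.

(ii) Let $K,K'$ be the given maps. If $K\kappa\ne0$, then $(\kappa,K\kappa)$ is a cycling pair for $K$. So $K$ is reversible, and so is $K'$.

Let $\mathcal B$ be the space of reversible skew-symmetric maps, and write $a\wedge b=ab^\top-ba^\top$. We claim that
$$K_1,K_2\in\mathcal B,\ u\in E\quad\Longrightarrow\quad K_1u\wedge K_2u\in\mathcal B.\tag{3.4}$$
The shear $g=I+K_1uu^\top$ and its inverse are the time-one maps of $\pm K_1uu^\top$, so both lie in $\Sigma$. Conjugation by $g$ carries the field $f(\langle g^\top\kappa,\cdot\rangle)K_2g^\top\kappa$ to $f(\langle\kappa,\cdot\rangle)gK_2g^\top\kappa$. Hence $gK_2g^\top=K_2-K_1u\wedge K_2u$ is reversible, which proves (3.4).

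The ranges $V$ and $V'$ of $K$ and $K'$ are distinct hyperplanes. For a dense set of $\kappa$ we have $a=K\kappa\ne0$ and $b=K'\kappa\notin V$. Then $a$ and $b$ are independent, and $a\wedge b\in\mathcal B$ by (3.4). Applying (3.4) to $K$ and $a\wedge b$, with $u\perp b$, gives
$$\langle a,u\rangle\,Ku\wedge b\in\mathcal B.$$
The vectors $u\perp b$ with $\langle a,u\rangle\ne0$ span $b^\perp$, so $Ku\wedge b\in\mathcal B$ for all $u\perp b$. Since $b\notin V=(\ker K)^\perp$, the hyperplane $b^\perp$ is complementary to $\ker K$, and $K(b^\perp)=V$. It follows that $w\wedge b\in\mathcal B$ for every $w\in E$.

These vectors $b$ span the hyperplane $V'$, so $\mathcal B$ contains all skew-symmetric maps. By trigonometric approximation, $\mathcal E$ contains $K_1\nabla\phi$ for every skew-symmetric $K_1$ and every smooth compactly supported $\phi$. We conclude by Lemma A.1, as in (i). ∎

## 4. Single-population games

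### 4.1. The classification

**Theorem 4.1.** *For a matching game with $n\ge4$ strategies, the following are equivalent.*

(i) *The game has a unique interior equilibrium, and is not potential, contractive or expansive.*

(ii) *Some Hessian dynamics has an asymptotically stable closed orbit in $X^\circ$.*

(iii) *The game is universal at an interior equilibrium.*

*Moreover, any smooth single-population game with $n\ge4$ is universal at each interior equilibrium whose interaction operator is invertible, nonsymmetric and indefinite.*

The proof needs two cycling pairs. The first creates a closed orbit, and the second, transverse to that orbit, reverses the kicks.

**Lemma 4.2.** *Let $\dim Z\ge3$, and let $A$ be invertible, nonsymmetric and indefinite. Then there are a cycling pair $(p,q)$ for $A$ and a nonzero $z\in\operatorname{span}(p,q)$ with the following property. If $\Pi$ is the orthogonal projection onto $E=(Az)^\perp$, then $\Pi A|_E$ is invertible and has an unbalanced cycling pair.*

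*Proof.* Write $a(u,w)=\langle u,Aw\rangle$ and $s(u,w)=a(u,w)+a(w,u)$.

We first find a null vector $p$ such that $Ap$ and $A^\top p$ are independent. If there is none, every nonzero null vector is an eigenvector of $A^{-1}A^\top$. By indefiniteness, there are null vectors $p_1,p_2$ with $s(p_1,p_2)\ne0$. Near $p_i$, the null vectors form a smooth hypersurface with tangent space $\{u:s(u,p_i)=0\}$. The finitely many eigenspaces are closed and meet only at $0$. So this hypersurface lies locally in the eigenspace containing $p_i$, and hence so does its tangent space.

The two tangent hyperplanes are distinct, and they intersect nontrivially because $\dim Z\ge3$. Thus $A^{-1}A^\top$ is scalar, which forces $A^\top=\pm A$. Both cases are excluded, so $p$ exists.

The functionals $a(\cdot,p)$ and $a(p,\cdot)$ are independent, and both vanish at $p$. Choose $w$ and $q$ with
$$a(w,p)=0,\quad a(p,w)=-1,\qquad a(q,p)=2,\quad a(p,q)=-1.$$
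By adding multiples of $p$, we make $w$ and $q$ null without changing these values. Then $(p,q)$ is an unbalanced cycling pair.

The functional $a(w,\cdot)$ is nonzero and vanishes at $p$. By Lemma 3.3(ii), we may replace $q$ so that it does not vanish at $q$. After rescaling $q$,
$$a(q,p)=1,\qquad a(p,q)=-\beta,\qquad a(w,q)=\mu,$$
where $\beta>0$, $\beta\ne1$ and $\mu\ne0$.

For small $\tau\ne0$, put
$$z=p+\tau q,\qquad p_\tau=p+\tau\beta q,\qquad w_\tau=w-\tau\mu q .$$
Then $a(p_\tau,z)=a(w_\tau,z)=0$, so $p_\tau,w_\tau\in E$. The matrix of $a$ on these two vectors is
$$\begin{pmatrix}O(\tau)&-1+O(\tau)\\ \tau\mu(\beta-1)&O(\tau)\end{pmatrix}.$$
It is indefinite, and its determinant $\tau\mu(\beta-1)+O(\tau^2)$ is positive for the appropriate sign of $\tau$. So $E$ contains an unbalanced cycling pair.

Finally, suppose that $c\in E$ and $\Pi Ac=0$. Then $Ac$ is a multiple of $Az$, so $c$ is a multiple of $z$. But $a(z,z)=\tau(1-\beta)\ne0$, so $z\notin E$ and $c=0$. ∎

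*Proof of Theorem 4.1.* We begin with the last assertion, which contains the implication (i)⇒(iii). Take $p,q,z$ from Lemma 4.2, and let
$$P=pp^\top+qq^\top+P_0,$$
where $P_0$ is the orthogonal projection onto $\{Ap,Aq\}^\perp$. By Lemma 3.3(i), $P$ is positive definite, and the nonzero orbits of $L=AP$ in $\operatorname{span}(Ap,Aq)$ are ellipses. Since $P$ maps this plane onto $\operatorname{span}(p,q)$, the point $y_0=P^{-1}z$ lies on one of these ellipses. All times in $(0,T)$ are simple, and $Ly_0=Az$.

Put $B=\Pi A|_E$. Let $\Sigma$ be the closed semigroup generated by the time-one maps of the fields $f(\langle\kappa,\cdot\rangle)B\kappa$, with $\kappa\in E$ and $f\in\mathcal F$. Given finitely many such fields, apply Proposition 3.2 with $c_j=e^{-t_jL^\top}\kappa_j$ and let $t_J\to0$. The fields (3.2) converge smoothly to the given ones. Hence $M\circ\Theta|_{\mathbb D}$ is attainable for every $\Theta\in\Sigma$.

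If $F$ is an orientation-preserving embedding, so is $M^{-1}\circ F$. By Proposition 3.4(i), the latter is the restriction of a member of $\Sigma$. Thus $F$ is attainable, and Lemma 3.1 gives universality.

For (iii)⇒(ii), approximate $F(\xi)=\xi/2$ in $C^1$.

For (ii)⇒(i), let $\Gamma$ be the stable closed orbit. Integrating (HD) over a period shows that the time average $x^*$ of $\Gamma$ is an interior equilibrium. If $A$ were symmetric, $\langle x-x^*,A(x-x^*)\rangle$ would increase strictly along $\Gamma$, which is impossible.

Next, no $C^1$ function can be monotone along orbits and have nonzero gradient on $\Gamma$. Such a function, say nonincreasing, would be constant on $\Gamma$, and the nearby points at which it is smaller could not converge to $\Gamma$. If the game were contractive or expansive, $D_h(x^*,\cdot)$ would be such a function, by (2.1). If $A^\top c=0$ for some nonzero $c\in Z$, then $\langle c,\nabla h\rangle$ would be one. This proves (i). ∎

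Every phenomenon that persists under $C^r$-small perturbations of an orientation-preserving embedding of $\mathbb D$ therefore occurs in every universal game. For instance, Plykin (1974) constructed a hyperbolic strange attractor in the two-dimensional disk. Its product with a contraction gives one in each dimension $m\ge2$, and hyperbolic attractors persist under $C^1$ perturbations.

**Example 4.1** (The hypercycle). Let $n=4$ and $v_i(x)=u_ix_{i-1}$, with $u_i>0$ and indices modulo $4$. The replicator dynamics converge to the unique interior equilibrium from every interior state (Hofbauer and Sigmund, 1998, Ch. 12). The vectors $p=(1,0,-1,0)$ and $q=(0,1,0,-1)$ are null, with
$$\langle q,Ap\rangle=u_2+u_4,\qquad\langle p,Aq\rangle=-(u_1+u_3).$$
Hence the game is universal whenever $u_1+u_3\ne u_2+u_4$.

### 4.2. Boundary equilibria

Attractors built in a face can also attract from the interior. Let $x^*$ be an equilibrium with support $\mathcal S$, at which the unused strategies earn strictly less than the used ones. Fix $i\in\mathcal S$, a constant $c>0$, and a neighborhood $O$ of $x^*$ on which all strategies in $\mathcal S$ are used and $v_j-v_i\le-c$ for every $j\notin\mathcal S$.

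**Proposition 4.3.** *Every continuous Hessian dynamics on the face spanned by $\mathcal S$ extends to a continuous Hessian dynamics on $X$ with the following property. Each compact invariant subset of $O$ that lies in the face and is asymptotically stable there is asymptotically stable in $X$.*

*Proof.* Extend the given metric potential $h_{\mathcal S}$ by
$$h(x)=h_{\mathcal S}(x_{\mathcal S})+\sum\nolimits_{j\notin\mathcal S}x_j\log x_j.$$
Its Hessian is block diagonal, so it defines continuous Hessian dynamics that restrict to the given ones. On $O$, if $j\notin\mathcal S$ and $x_j>0$, then $\frac d{dt}(\log x_j-\partial_ih_{\mathcal S})=v_j-v_i$. Hence $\ell(x)=e^{-\partial_ih_{\mathcal S}}\sum_{j\notin\mathcal S}x_j$ satisfies $\dot\ell\le-c\ell$ on $O$.

Let $\Gamma$ be the invariant set. Let $N\subset O$ be a compact neighborhood of $\Gamma$ whose intersection $N_0$ with the face lies in the basin of $\Gamma$. Since $N_0$ is attracted uniformly, any point whose whole backward orbit lies in $N_0$ belongs to $\Gamma$.

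Suppose that orbits starting arbitrarily near $\Gamma$ leave $N$. Their first exit times tend to infinity, and $\ell$ tends to zero at their exit points. A limit of these points lies on $\partial N$ and has its backward orbit in $N_0$, a contradiction. Since $N$ can be taken arbitrarily small, $\Gamma$ is Lyapunov stable. The limit sets of nearby orbits are invariant subsets of $N_0$, so they lie in $\Gamma$. ∎

Thus, if $|\mathcal S|\ge4$ and the interaction operator of the restricted game is invertible, nonsymmetric and indefinite, strange attractors occur arbitrarily close to $x^*$.

## 5. Two-player games

In a two-player game, (HD) is divergence-free in the variables $y=\nabla h(x)$, because $\dot y_k$ does not depend on $y_k$ (see Flokas et al., 2020). Every return map therefore preserves a volume form, and conservative universality is the appropriate notion.

**Theorem 5.1.** *Consider a two-player game with $n\ge3$ strategies per player and a completely mixed equilibrium $x^*$ with $\det A>0$. The following are equivalent.*

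(i) *The game is neither a weighted potential game nor a weighted zero-sum game.*

(ii) *Some Hessian dynamics has a hyperbolic closed orbit in $X^\circ$.*

(iii) *The game is conservatively universal at $x^*$.*

The condition $\det A>0$ says that $x^*$ is regular with index $+1$. Since indices sum to $1$ (Ritzberger, 1994), it holds whenever $x^*$ is the game's only equilibrium. Weighted potential games have pure equilibria. So *a two-player game whose unique equilibrium is completely mixed is either weighted zero-sum or conservatively universal*. Shapley's $3\times3$ game, where $U_1=I$ and $U_2$ is a cyclic permutation matrix, is of the second kind.

*Proof.* For (iii)⇒(ii), approximate a hyperbolic linear map of determinant $1$.

For (ii)⇒(i), suppose that $A_2=\lambda A_1^\top$ with $\lambda\ne0$. By (2.1), the function $\lambda D_{h_1}(x_1^*,x_1)-D_{h_2}(x_2^*,x_2)$ is conserved. Its gradient vanishes only at $x^*$, so the linearized return map of any interior closed orbit has eigenvalue $1$.

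It remains to prove (i)⇒(iii). Each kick now involves only one player's variables. We compensate by using long orbits that wind around a torus. Put $d=n-1\ge2$ and identify each $Z_k$ with $\mathbb R^d$.

*Step 1: A triangular form.* A congruence replaces $A_1$ and $A_2$ by $R_1A_1R_2^\top$ and $R_2A_2R_1^\top$. We may thus assume that $A_1=I$. Then $A_2$ is not scalar, by (i), and $\det(-A_2)>0$. Congruences with $R_1=R_2^{-\top}$ preserve $A_1=I$ and act on $A_2$ by similarity.

By a theorem of Sourour (1986), an invertible nonscalar matrix is similar to a product $T_-T_+$ of a lower and an upper triangular matrix whose eigenvalues may be prescribed arbitrarily, provided that the product of all of them is the determinant. We may therefore assume that $-A_2=T_-T_+$, where $T_-$ has unit diagonal and $T_+$ has distinct positive diagonal entries $b_1,\dots,b_d$. Now apply the congruence $R_1=I$, $R_2=T_-^{-1}$. Both $A_1$ and $-A_2$ become upper triangular, with diagonals $(1,\dots,1)$ and $(b_1,\dots,b_d)$.

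*Step 2: A torus of rotations.* Let $P=\Lambda\oplus\Lambda$ with $\Lambda=\operatorname{diag}(\lambda_j)$ positive, and suppose that the numbers $\omega_j=\lambda_j\sqrt{b_j}$ are distinct. The lower triangular matrix $-\Lambda A_2^\top\Lambda A_1^\top$ has eigenvalues $\omega_j^2$. Let $a_j$ be corresponding unit eigenvectors. Defining $a_j'$ by the first equation below, we have
$$\Lambda A_1^\top a_j=\omega_ja_j',\qquad\Lambda A_2^\top a_j'=-\omega_ja_j .\tag{5.1}$$
Set
$$\alpha_j=\langle a_j,A_1a_j'\rangle=\omega_j\langle\Lambda^{-1}a_j',a_j'\rangle>0,\qquad
\beta_j=-\langle a_j',A_2a_j\rangle=\omega_j\langle\Lambda^{-1}a_j,a_j\rangle>0 .$$

By triangularity, $a_d$ and $a_d'$ lie on the last coordinate axis, so $\beta_d/\alpha_d=b_d$. Now take $\lambda_1=1$ and let the other $\lambda_j$ tend to $0$. By (5.1), with a suitable choice of sign, $a_1\to e_1$ and $a_1'\to e_1/\omega_1$, where $e_1$ is the first basis vector. Hence $\beta_1/\alpha_1\to b_1\ne b_d$. We can therefore fix $\Lambda$ so that the $\omega_j$ are rationally independent and the vectors $\alpha$ and $\beta$ are not proportional.

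Make the congruence in which $R_1$ has rows $a_j^\top$ and $R_2$ has rows $a_j'^\top$. For $\nu\in\mathbb R^d$, define the skew-symmetric map
$$S_\nu(y_1,y_2)=\big(\operatorname{diag}(\nu)y_2,\,-\operatorname{diag}(\nu)y_1\big).$$
In the new coordinates, $L=AP$ equals $S_\omega$ by (5.1), and the diagonals of $A_1$ and $-A_2$ are $\alpha$ and $\beta$.

Let $\mathbb T$ be the group of independent rotations of the $d$ coordinate planes $(y_{1j},y_{2j})$. It commutes with every $S_\nu$. By Kronecker's theorem, $\{e^{tL}:t\ge t_0\}$ is dense in $\mathbb T$ for every $t_0$.

Fix $y_0$ with a nonzero component in each plane, and let $E=(Ly_0)^\perp$, with orthogonal projection $\Pi$. Let $E_0$ consist of the vectors whose component in each plane is orthogonal to that of $Ly_0$. It is a proper subspace of $E$, since $d<2d-1$. Let $\Sigma$ be the closed semigroup generated by the time-one maps of the fields
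$$f(\langle\kappa,\cdot\rangle)\;\Pi g^{-1}Ag\kappa,\qquad f\in\mathcal F,\quad\kappa\in E\setminus E_0,\quad g\in\mathbb T,\quad g\kappa\in Z_1\cup Z_2 .\tag{5.2}$$

*Step 3: Members of $\Sigma$ restrict to attainable maps.* It suffices to treat a finite composition, with data $(f_l,\kappa_l,g_l)$ for $l=1,\dots,J$. Put $c_l=g_l\kappa_l\in Z_{k_l}$. This vector is orthogonal to $g_lLy_0$. The $Z_{k_l}$-component of $g_lLy_0$ is nonzero, since otherwise $\kappa_l\in E_0$.

Choose $0<t_1<\dots<t_J$ with $e^{t_lL}$ close to $g_l$. Then perturb $\Lambda$ slightly, obtaining $L'=AP'$ with rational frequencies $\omega_j'$. Let $T'$ be the least positive time with $e^{T'L'}=I$. By rational independence, $T'\to\infty$ as $\omega'\to\omega$, so we may assume that $T'>t_J$.

Consider the orbit $\gamma'$ of $L'$ through a point $y_0'$ near $y_0$. In the coordinates that Step 2 provides for $L'$, the components of $\gamma_1'$ are $\rho_j\cos(\omega_j't+\vartheta_j)$ with $\rho_j>0$. Those of $\gamma_2'$ are the same with phases shifted by $\pi/2$. Thus $\gamma'$ has least period $T'$, and its matrix $M$ is the identity. Choose $y_0'$ so that $2\vartheta$ avoids the null set $\mathbb R\omega'+\pi\mathbb Z^d$.

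We claim that all but finitely many times in $(0,T')$ are simple for both players. If $\gamma_1'(s)=\gamma_1'(t)$, then for each $j$,
$$\omega_j'(s-t)\in2\pi\mathbb Z\qquad\text{or}\qquad\omega_j'(s+t)+2\vartheta_j\in2\pi\mathbb Z .$$
If the first alternative holds for all $j$, then $s\equiv t$ modulo $T'$. The second cannot hold for all $j$, by the choice of phases. In the remaining case, both $s-t$ and $s+t$ lie in locally finite sets, which leaves finitely many pairs $(s,t)\in[0,T']^2$. Also, $\dot\gamma_1'$ has finitely many zeros in $[0,T']$. The same argument applies to $\gamma_2'$, which proves the claim.

Move each $t_l$ slightly to a simple time, and replace $c_l$ by its orthogonal projection onto $Z_{k_l}\cap\dot\gamma'(t_l)^\perp$. This changes $c_l$ only slightly, because the $Z_{k_l}$-component of $g_lLy_0$ is nonzero. Identify $(L'y_0')^\perp$ with $E$ by an isometry close to the identity. As all these errors tend to zero, the fields (3.2) converge smoothly to the given fields (5.2). By Proposition 3.2, the composition is attainable.

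*Step 4: Two skew-symmetric maps are available.* Let $\kappa\in E\setminus E_0$. Rotating each plane separately, we find $g\in\mathbb T$ with $g\kappa\in Z_1$. The same holds for $\sigma g$, where $\sigma\in\mathbb T$ is any of the $2^d$ maps that act as $\pm I$ on each plane.

Averaging $\sigma^{-1}A\sigma$ over these maps deletes the off-diagonal entries of $A_1$ and $A_2$. On $Z_1$, the average agrees with $S_\beta$. Hence the average of the vectors $\Pi(\sigma g)^{-1}A\sigma g\kappa$ is $\Pi S_\beta\kappa$. Since $\mathcal C$ is a closed convex cone and $E\setminus E_0$ is dense in $E$, the map $\Pi S_\beta|_E$ is available. Using $Z_2$ in place of $Z_1$, so is $\Pi S_\alpha|_E$.

The kernels of these two skew-symmetric maps are the lines spanned by $S_\beta^{-1}Ly_0$ and $S_\alpha^{-1}Ly_0$. They are distinct, because $\alpha$ and $\beta$ are not proportional and $Ly_0$ has a nonzero component in each plane. Proposition 3.4(ii), Step 3 and Lemma 3.1 now give (iii). ∎

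## 6. Links with the replicator dynamics

We now fix the learning rule and vary only the description of the game. A *redundant extension* of a matching game has as its pure strategies a finite list $p_1,\dots,p_N\in X$ that includes the vertices of $X$, with payoffs $\langle p_i,Up_j\rangle$. It has the same reduced normal form as the original game. Its replicator dynamics are
$$\dot\mu_i=\mu_i\,\langle p_i-\bar x,v(\bar x)\rangle,\qquad\bar x=\sum\nolimits_i\mu_ip_i .\tag{RD}$$

For an interior state $\nu$ of the extension and $y\in Z$, let $\mu^\nu(y)$ be the state with weights proportional to $\nu_ie^{\langle p_i,y\rangle}$, and let $Q_\nu(y)\in X$ be its mean. The manifolds $\mathcal L_\nu=\{\mu^\nu(y):y\in Z\}$ have the same dimension as $X$ and partition the interior states. Direct differentiation shows that each is invariant under (RD), which takes the form
$$\dot y=\Phi v(Q_\nu(y)).\tag{6.1}$$
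For two-player games, we make these definitions for each player separately.

**Theorem 6.1.** *Let a matching game satisfy the conditions of Theorem 4.1, and let $F:\mathbb D\to\mathbb R^m$ be a smooth orientation-preserving embedding. For every $r\ge1$ and $\varepsilon>0$, there are a redundant extension and a nonempty open set of states $\nu$ for which the replicator dynamics on $\mathcal L_\nu$ have a return map within $\varepsilon$ of $F$ in $C^r$.*

*The same holds for two-player games that satisfy the conditions of Theorem 5.1, provided that $\det DF\equiv1$.*

*Proof.* We give the argument for one population; for two, apply it to each player. Choose $h$ so that (HD) has a return map within $\varepsilon/2$ of $F$. With $Q=(\nabla h)^{-1}$, (HD) reads $\dot y=\Phi v(Q(y))$. Let $Y$ be a compact neighborhood, in the domain of $Q$, of the section and its orbit segments.

Rescaling $y$ and time by a factor $\eta>0$ turns (6.1) into $\dot y=\Phi v(Q_\nu(\eta y))$. By the persistence of return maps, it suffices to make $Q_\nu(\eta\,\cdot)$ close to $Q$ in $C^r(Y)$.

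The definition of $Q_\nu$ makes sense for any probability measure $\nu$ on $X$. Take $\nu(dp)$ proportional to $\chi(p)e^{-\eta h(p)}dp$, where $\chi\ge0$ is smooth, compactly supported in $X^\circ$, and equal to $1$ near $Q(Y)$. Then $Q_\nu(\eta y)$ is the mean of a density proportional to $\chi(p)e^{-\eta D_h(p,Q(y))}$. Put $\tau=\eta^{-1/2}$ and substitute $p=Q(y)+\tau u$. Taylor's formula gives
$$Q_\nu(\eta y)-Q(y)=\tau\,\frac{\int_Zu\,I_\tau(y,u)\,du}{\int_ZI_\tau(y,u)\,du},$$
where
$$I_\tau(y,u)=\chi(Q(y)+\tau u)\exp\Big(-\int_0^1(1-s)\,\big\langle u,\operatorname{Hess}h(Q(y)+s\tau u)\,u\big\rangle\,ds\Big).$$

On the convex hull of the support of $\chi$, the Hessian of $h$ is uniformly positive definite and has bounded derivatives. So the $y$-derivatives of $I_\tau$ of order at most $r$ are bounded by $C(1+|u|)^{2r}e^{-c|u|^2}$, and the denominator is bounded away from zero, uniformly in $y\in Y$ and small $\tau$. Thus
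$$\|Q_\nu(\eta\,\cdot)-Q\|_{C^r(Y)}=O(\eta^{-1/2}).$$

Fix a large $\eta$. The map $\nu\mapsto Q_\nu(\eta\,\cdot)\in C^r(Y)$ is continuous for weak convergence of measures. We may therefore replace $\nu$ by a finitely supported measure that charges every vertex, and then by any nearby measure with the same support. That support is the required extension. ∎

The hypotheses cannot be weakened to include the exceptional games of Theorems 4.1 and 5.1. Indeed, up to a constant, $Q_\nu$ is the gradient of the strictly convex function $\log\sum_i\nu_ie^{\langle p_i,y\rangle}$. So on each $\mathcal L_\nu$ the mean strategy follows an equation of the form (HD), and the proofs of (ii)⇒(i) apply.

Consider again the hypercycle of Example 4.1, with $u_1+u_3\ne u_2+u_4$, and let $F$ be Plykin's map. In the original game, every interior orbit of the replicator dynamics converges to equilibrium. After suitable mixtures of its four strategies are added, orbits from an open set of initial states converge to strange attractors.

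## Appendix A. Additional proofs

*Proof of Lemma 3.1.* It suffices to approximate a return map of a given model (3.1). We modify each population's metric potential separately and omit the index $k$. Write $z=x-x^*$, and let $H(y)=\frac12\langle y,Py\rangle$ outside a compact set.

First we make the potential quadratic near $x^*$. Put
$$q(x)=h^0(x^*)+\langle\nabla h^0(x^*),z\rangle+\tfrac12\langle z,P^{-1}z\rangle .$$
Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Set $\theta(x)=\chi\big(N^{-1}\log(1/|z|)\big)$, with $\theta(x^*)=1$. The first and second derivatives of $\theta$ are $O(1/(N|z|))$ and $O(1/(N|z|^2))$. The function $q-h^0$ and its gradient are $O(|z|^2)$ and $O(|z|)$. Hence $h^1=h^0+\theta\,(q-h^0)$ satisfies
$$\operatorname{Hess}h^1=(1-\theta)\operatorname{Hess}h^0+\theta P^{-1}+O(1/N)$$
on the support of $\theta$. Fix $N$ so large that this is positive definite and the support lies in $O\cap X^\circ$.

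Next we insert the model. The convex conjugate $H^*$ is smooth, has positive definite Hessian, and equals $\frac12\langle z,P^{-1}z\rangle$ outside a compact set. For small $\rho>0$, the function
$$h=h^1+\rho^2H^*(z/\rho)-\tfrac12\langle z,P^{-1}z\rangle$$
differs from $h^1$ only inside the region where $\theta=1$, and so has positive definite Hessian. In that region, use the coordinate $y=\nabla H^*(z/\rho)$, with the same $\rho$ for each population. Then (HD) becomes
$$\dot y=\rho^{-1}\Phi v\big(x^*+\rho\nabla H(y)\big).$$
As $\rho\to0$, this converges smoothly to (3.1), and the return maps converge too.

It remains to extend $h$ from the simplex to the orthant. The difference $\psi=h-h^0$ is compactly supported in $X^\circ$. Extend it by $\tilde\psi(x+s\mathbf 1)=\psi(x)\chi_0(s)$, where $\chi_0$ is smooth, $0\le\chi_0\le1$ and $\chi_0(0)=1$. If $\chi_0$ has small support, then $\tilde\psi$ is compactly supported in the open orthant, and the Hessian of $h^0+\tilde\psi$ is positive definite along $Z$. By compactness,
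$$h^0+\tilde\psi+\tfrac C2\Big(\sum\nolimits_ix_i-1\Big)^2$$
has positive definite Hessian in all directions of $\mathbb R^n$ for large $C$. It equals $h$ on $X$.

Let $g^\sharp$ be the extended inverse Hessian of $h^0$. Near the boundary of the orthant, the new inverse Hessian is $g^\sharp(I+C\mathbf 1\mathbf 1^\top g^\sharp)^{-1}$, which has the same regularity and range as $g^\sharp$. Steepness is also unaffected, so the new potential has the same type as $h^0$. ∎

**Lemma A.1.** *Every smooth orientation-preserving embedding $F:\mathbb D\to\mathbb R^m$ is the restriction of the time-one map of a smooth, compactly supported, time-dependent vector field $V_s$. If $m\ge2$ and $\det DF\equiv1$, each $V_s$ can be taken to be a finite sum of fields $K\nabla\phi$, with $K$ skew-symmetric and $\phi$ smooth and compactly supported.*

*Proof.* The embeddings $\xi\mapsto sF(0)+s^{-1}(F(s\xi)-F(0))$ join $DF(0)$ smoothly to $F$. Join the identity to $DF(0)$ within $GL^+(m)$, or within $SL(m)$ in the second case. This gives a smooth isotopy $F_s$ from the inclusion to $F$. Its velocity field $V_s$ is defined on $F_s(\mathbb D)$, and extending it smoothly with compact support proves the first assertion.

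In the second case $V_s$ is divergence-free, so its contraction with the volume form is a closed $(m-1)$-form. Pull this form back by $F_s$, apply the Poincaré lemma on $\mathbb D$, and push forward. We obtain a primitive that depends smoothly on $s$. Extend the primitive with compact support. The vector field corresponding to its exterior derivative extends $V_s$ and has the form $\sum_{i<j}(e_i\wedge e_j)\nabla\phi_s^{ij}$, where $e_1,\dots,e_m$ is the standard basis. ∎

## References

Agrachev, A. and Sarychev, A. (2022). Control on the manifolds of mappings with a view to the deep learning. *Journal of Dynamical and Control Systems*, 28:989–1008.

Akin, E. (1982). Exponential families and game dynamics. *Canadian Journal of Mathematics*, 34:374–405.

Andrade, G. P., Frongillo, R., and Piliouras, G. (2021). Learning in matrix games can be arbitrarily complex. *Conference on Learning Theory*. arXiv:2103.03405.

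Flokas, L., Vlatakis-Gkaragkounis, E.-V., Lianeas, T., Mertikopoulos, P., and Piliouras, G. (2020). No-regret learning and mixed Nash equilibria: They do not mix. *NeurIPS*. arXiv:2010.09514.

Franks, J. (1971). Necessary conditions for stability of diffeomorphisms. *Transactions of the American Mathematical Society*, 158:301–308.

Hines, W. G. S. (1980). Three characterizations of population strategy stability. *Journal of Applied Probability*, 17:333–340.

Hofbauer, J. and Hopkins, E. (2005). Learning in perturbed asymmetric games. *Games and Economic Behavior*, 52:133–152.

Hofbauer, J. and Sigmund, K. (1998). *Evolutionary Games and Population Dynamics*. Cambridge University Press.

Hopkins, E. (1999). A note on best response dynamics. *Games and Economic Behavior*, 29:138–150.

Jurdjevic, V. and Kupka, I. (1981). Control systems on semi-simple Lie groups and their homogeneous spaces. *Annales de l'Institut Fourier*, 31(4):151–179.

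Kazandjian, B., Mohsen, O., and Pozzoli, E. (2026). The Lie algebra generated by gradient vector fields. arXiv:2607.26890.

Mahesh, K., Zhang, R., Benjamin, M. R., and Zardini, G. (2026). Metric-based equilibrium selection in noncooperative differentiable games. arXiv:2610.07307.

Mertikopoulos, P. and Sandholm, W. H. (2018). Riemannian game dynamics. *Journal of Economic Theory*, 177:315–364. arXiv:1603.09173.

Plykin, R. V. (1974). Sources and sinks of A-diffeomorphisms of surfaces. *Mathematics of the USSR-Sbornik*, 23:233–253.

Ritzberger, K. (1994). The theory of normal form games from the differentiable viewpoint. *International Journal of Game Theory*, 23:207–236.

Smale, S. (1976). On the differential equations of species in competition. *Journal of Mathematical Biology*, 3:5–7.

Sourour, A. R. (1986). A factorization theorem for matrices. *Linear and Multilinear Algebra*, 19:141–147.

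Turaev, D. (2015). Maps close to identity and universal maps in the Newhouse domain. *Communications in Mathematical Physics*, 335:1235–1277.

Zeeman, E. C. (1981). Dynamics of the evolution of animal conflicts. *Journal of Theoretical Biology*, 89:249–270.
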